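# THE COST OF OPTIMAL TRAJECTORIES FOR CURVILINEAR SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations are needed to approximate the whole trajectory that minimizes a convex function on every ball around a starting point, that is, its regularization path. Let the $p$-th derivative be $M$-Lipschitz, let the path stay within Euclidean distance $R$ of the start, and let $\varepsilon$ be the tolerance in objective value. Put $K=MR^{p+1}/\varepsilon$. For Euclidean balls in high dimension, the cost is of order $\sqrt{K\log K}$ if $p=1$ and $K^{1/(p+1)}$ if $p\ge2$. For $\ell_q$ balls with $1\le q<\infty$, $q\neq2$, and $p=1$, it is of order $K\sqrt{\log n}$ when the dimension $n$ lies between a power of $K$ and $e^K$. For large $K$ these bounds are tight, with or without randomization, and each exceeds the cost of one point of the path. For nonconvex functions bounded below, with $p\ge 2$ and the Euclidean penalty, a possibly discontinuous path of approximate second order points has the same worst-case cost, in high dimension, as one such point.

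AMS Classifications: 65K05, 90C25, 90C30, 90C60.

Key Words: curvilinear algorithms, regularization path, trust region, oracle complexity, second order conditions.

## 1.- Introduction

A curvilinear search algorithm chooses each iterate on a curve that starts at the preceding one. Amaya [1] studies such algorithms for general curves and examines two examples: a modified gradient path of the quadratic model, and the parabola of Moré and Sorensen [13]. Both are practical because the derivatives that give one point of the curve give all the others.

The best curve one could search is the one that attains the lowest value of $f$ within each distance of the starting point. For the quadratic model this is the optimal path of trust region methods [4]. It too comes at the price of one point: one Hessian determines it, and with gradients alone one Krylov subspace serves all radii [5]. For a general convex $f$, the curve is traced by the minimizers of $f+\lambda h$, where $h$ is a power of the norm, and it is called the regularization path. We ask whether the curve still costs no more than a point.

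Much of the work on approximate paths counts the pieces of the path or the subproblems to be solved; see Giesen et al. [9], Mairal and Yu [12] and Ndiaye et al. [14]. The work closest to ours is that of Zhu and Liu [19]. Under their own smoothness assumptions and normalization, they obtain the whole Euclidean path with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ gradient steps or $O(\varepsilon^{-1/2})$ Newton steps. We know of no earlier matching bounds on the number of evaluations.

Here such bounds are given. Suppose that $f$ is convex, that its $p$-th derivative is $M$-Lipschitz, and that the path lies in the Euclidean ball of radius $R$. For large $K=MR^{p+1}/\varepsilon$, Theorems 3.1 and 5.1 give the fourth column of the following table, for deterministic and randomized algorithms alike. The third column is known [3], [11].

| Norm | Derivatives | One value of $\lambda$ | Whole path | Dimension |
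|---|---|---|---|---|
| $\ell_2$ | $p=1$ | $O(\sqrt K)$ | $\Theta(\sqrt{K\log K})$ | $n\ge K^3$ |
| $\ell_2$ | $p\ge2$ | $O(K^{2/(3p+1)})$ | $\Theta(K^{1/(p+1)})$ | $n\ge2$ |
| $\ell_q$, $1\le q<\infty$, $q\ne2$ | $p=1$ | $O(\sqrt K)$ | $\Theta(K\sqrt{\log n})$ | $K^{C}\le n\le e^K$ |

Thus, with gradients, the Euclidean path costs an extra factor of exactly $\sqrt{\log K}$ in order. With Hessians, it costs $\varepsilon^{-1/3}$, so no method that produces the path can attain the optimal rate $\varepsilon^{-2/7}$ of minimization [2], [11]. For the $\ell_1$ penalty, the cost of the path is at least the square of the cost of a point, and warm starts cannot improve the worst-case order. Section 6 shows that for second order points of nonconvex functions there is no such gap.

Our algorithm combines known tools: regularized Taylor models [16], [17], accelerated methods [3], [11], and a bisection in the manner of sandwich algorithms for convex curves [18]. The lower bounds for $p=1$ use a smoothed maximum of shifted coordinates, which comes from [15] and [10], and a standard simulation argument (see [8]). Their new ingredient is a way of placing many such functions along the path of one convex function, so that an evaluation gives information about only one of them. The resulting functions are not quadratic, so these bounds say nothing about least squares problems.

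## 2.- The algorithm.

The starting point is the origin of $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. For $1\le q<\infty$ and $\lambda\ge0$ we write
$$h(x)=\frac1q\sum_i|x_i|^q,\qquad F_\lambda=f+\lambda h,\qquad v(\lambda)=\inf F_\lambda .$$
A *call* at $x$ returns the value of $f$ and its derivatives up to order $p$ at $x$. Only calls are counted. The letters $C,c$ denote positive constants that depend only on $p$ and $q$.

A point $y$ is an *$\varepsilon$-minimizer* of $F_\lambda$ if $F_\lambda(y)\le v(\lambda)+\varepsilon$. An *$\varepsilon$-path* assigns an $\varepsilon$-minimizer $y(\lambda)$ to every $\lambda\ge0$. An *$\varepsilon$-trajectory* is a map $d$ such that
$$h(d(t))\le t,\qquad f(d(t))\le\inf\{f(x):h(x)\le t\}+\varepsilon\qquad\text{for all }t\ge0 .$$
Our bounds for convex functions hold for both objects. We shall use the following immediate fact:
$$\text{if $x$ minimizes $F_\lambda$, then $d(h(x))$ is an $\varepsilon$-minimizer of $F_\lambda$.}\tag{2.1}$$

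Let $M,R,\varepsilon>0$ be given, with $K=MR^{p+1}/\varepsilon\ge2$. When $q\ne2$ we consider only $p=1$. Put
$$\eta=\varepsilon/7,\qquad \rho=(\eta/M)^{1/(p+1)},\qquad r(\lambda)=(\eta/\lambda)^{1/2},$$
and
$$(\lambda_0,H)=\begin{cases}(64\eta/\rho^2,\ R^2)&\text{if }q=2,\\ \big(qMR^2(MR\sqrt n/\eta)^q,\ nR^q\big)&\text{if }q\ne2.\end{cases}$$
Let $\lambda_j=2^{-j}\lambda_0$, and let $J$ be the first index with $\lambda_JH\le\eta$. The algorithm treats three ranges of $\lambda$.

**Phase A** ($\lambda\ge\lambda_0$). If $q\neq2$, output $0$. If $q=2$, we perform a sequence of curvilinear searches. Let $T_z$ be the Taylor polynomial of degree $p$ of $f$ at $z$, and
$$\hat f_z(x)=T_z(x)+\frac{pM}{(p+1)!}|x-z|^{p+1}.\tag{2.2}$$
Let $\hat y(z,\lambda)$ be the minimizer of $\hat f_z+\lambda h$, and put $\sigma(\lambda)=\rho\,(\rho/r(\lambda))^{1/p}$.

Start with $z_0=0$ and $\mu_0=\infty$. Make a call at $z_k$, and let $\mu_{k+1}$ be the largest $\lambda\in[\lambda_0,\mu_k)$ such that
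$$|\hat y(z_k,\lambda)-z_k|=\sigma(\lambda).$$
Output $\hat y(z_k,\lambda)$ for $\lambda$ between $\mu_{k+1}$ and $\mu_k$, and continue from $z_{k+1}=\hat y(z_k,\mu_{k+1})$. If there is no such $\lambda$, output $\hat y(z_k,\lambda)$ down to $\lambda_0$ and end the phase.

**Phase B** ($\lambda_J\le\lambda\le\lambda_0$). Starting each time from the origin, compute $\eta$-minimizers $y_\lambda$ for $\lambda=\lambda_0,\dots,\lambda_J$. Then apply the following rule to each interval $I_j=[\lambda_{j+1},\lambda_j]$, $0\le j<J$. For $I=[\mu,\lambda]$, let
$$a(I)=(\lambda-\mu)\big(h(y_\mu)-h(y_\lambda)\big).$$
If $a(I)\le5\eta$, output $y_\lambda$ on $I$. Otherwise *split* $I$: compute an $\eta$-minimizer at its midpoint, starting from $y_\lambda$, and apply the rule to both halves. The minimizers are computed by the accelerated methods specified in section 3.

**Phase C** ($0\le\lambda\le\lambda_J$). Output $y_{\lambda_J}$.

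## 3.- Complexity of the algorithm.

In sections 3 to 5 the class of functions is defined by two assumptions:
$$f\text{ is convex and of class }C^p,\text{ and }D^pf\text{ is $M$-Lipschitz for the Euclidean norm},\tag{3.1}$$
$$\text{for every }\lambda\ge0,\ F_\lambda\text{ has a minimizer }x(\lambda)\text{ with }|x(\lambda)|\le R.\tag{3.2}$$

Put $u(\lambda)=h(x(\lambda))$. If $y$ is an $\eta'$-minimizer of $F_\mu$, then adding $F_\mu(y)\le F_\mu(x(\mu'))+\eta'$ and $F_{\mu'}(x(\mu'))\le F_{\mu'}(y)$ gives
$$(\mu-\mu')\big(h(y)-u(\mu')\big)\le\eta'\qquad\text{for all }\mu'\ge0.\tag{3.3}$$
In particular $u$ is nonincreasing. For $q=2$, assumption (3.2) therefore says only that $f$ has a minimizer of norm at most $R$.

We use three published results, all under (3.1). In the last two, a point within a known distance $D$ of a minimizer of $F_\lambda$ is given.

(a) The model $\hat f_z$ is convex [16, Theorem 1]. For $p=1$ this is evident.

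(b) If $p=1$, then $k$ calls yield a $(2MD^2/k^2)$-minimizer of $F_\lambda$ [3, Theorem 4.4].

(c) If $p\ge2$ and $q=2$, then $C\big(1+(MD^{p+1}/\eta)^{2/(3p+1)}\big)$ calls yield an $\eta$-minimizer of $F_\lambda$ [11, Theorem 5]. This applies because $D^pF_\lambda$ is also $M$-Lipschitz.

We begin with the curvilinear phase.

**Lemma 3.1.** *Phase A is well defined and outputs $2\eta$-minimizers. It makes at most $2+4pR/\rho$ calls.*

**Proof:** Let $q\ne2$. Since $p=1$, we have $|\nabla f(0)|\le MR$ and $f(0)-\min f\le MR^2/2$. If every coordinate of $x$ is at most $\eta/(MR\sqrt n)$ in absolute value, convexity gives $f(x)\ge f(0)-\eta$. Otherwise $\lambda h(x)\ge MR^2$. In both cases $F_\lambda(x)\ge F_\lambda(0)-\eta$.

Let $q=2$. By (a), $\hat y(z,\lambda)$ is unique and continuous in $\lambda>0$, and $\hat y(0,\lambda)\to0$ as $\lambda\to\infty$. For $\lambda\ge\lambda_0$ we have $r(\lambda)\le\rho/8$ and $\sigma(\lambda)\ge\rho$. Taylor's theorem gives
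$$|\nabla f(x)-\nabla\hat f_z(x)|\le\frac{p+1}{p!}M|x-z|^p\le2M|x-z|^p.\tag{3.4}$$
Suppose that $y=\hat y(z,\lambda)$ satisfies $|y-z|\le\sigma(\lambda)$. Then $|\nabla F_\lambda(y)|\le2M\sigma(\lambda)^p=2\lambda r(\lambda)$. Both $F_\lambda$ and $\hat f_y+\lambda h$ are $\lambda$-strongly convex, and they have the same gradient at $y$. Hence
$$F_\lambda(y)-v(\lambda)\le2\eta,\qquad|y-x(\lambda)|\le\rho/4,\qquad|\hat y(y,\lambda)-y|\le\rho/4.\tag{3.5}$$
By the last inequality, each search begins at distance strictly less than $\sigma$ from its center. So the phase is well defined, and the first inequality applies to all its output.

Write $\sigma_k=\sigma(\mu_k)$. For $\mu<\lambda$ we have $\nabla F_\lambda(x(\mu))=(\lambda-\mu)x(\mu)$, and so $|x(\lambda)-x(\mu)|\le R(1-\mu/\lambda)$. With (3.5) this gives, for $k\ge1$,
$$\sigma_{k+1}/2\le|z_{k+1}-z_k|-\rho/2\le R(1-\mu_{k+1}/\mu_k).$$
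Consequently
$$\frac{\sigma_{k+1}}{\sigma_k}=\Big(\frac{\mu_{k+1}}{\mu_k}\Big)^{1/(2p)}\le1-\frac{\sigma_{k+1}}{4pR}.$$
Thus $1/\sigma_k$ increases by at least $1/(4pR)$ at each step. It never exceeds $1/\rho$, and the count follows. ■

For a subinterval $I=[\mu,\lambda]$ of some $I_j$, of length $\ell$, we put
$$b(I)=\frac{\ell}{\eta}\big(u(\mu-\ell/2)-u(\lambda+\ell/2)\big).$$
The next lemma controls the bisection in terms of these numbers.

**Lemma 3.2.** *If $I=[\mu,\lambda]$ is not split, then $y_\lambda$ is an $\varepsilon$-minimizer throughout $I$. If $I$ is split, then $b(I)>1$, and the error of $y_\lambda$ throughout $I$ is at most $a(I)+2\eta\le7b(I)\eta$. Moreover,*
$$\sum_{I\subset I_j,\ I\text{ split}}b(I)^{3/7}\le C\sqrt{b(I_j)}.\tag{3.6}$$

**Proof:** The error $t\mapsto F_t(y_\lambda)-v(t)$ is convex, because $v$ is concave. It is at most $\eta$ at $t=\lambda$. It is at most $a(I)+2\eta$ at $t=\mu$, because
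$$F_\mu(y_\lambda)-F_\mu(y_\mu)=F_\lambda(y_\lambda)-F_\lambda(y_\mu)+a(I)\le\eta+a(I).$$
From (3.3) we get $h(y_\mu)\le u(\mu-\ell/2)+2\eta/\ell$ and $h(y_\lambda)\ge u(\lambda+\ell/2)-2\eta/\ell$. Hence $a(I)\le(b(I)+4)\eta$. This proves the first two statements.

Let $B=b(I_j)$. If $B\le1$, nothing is split. Otherwise consider the $2^k$ dyadic subintervals of $I_j$ of depth $k$. Their enlargements $[\mu-\ell/2,\lambda+\ell/2]$ lie in the enlargement of $I_j$ and form two families of nonoverlapping intervals. Since $u$ is monotone, their values $b(I)$ add up to at most $2^{1-k}B$.

By Hölder's inequality, and because $b(I)>1$ for split intervals, the contribution of depth $k$ to (3.6) is at most
$$\min\{2\cdot2^{k/7}B^{3/7},\ 2^{1-k}B\}.$$
We use the first bound when $2^k\le\sqrt B$ and the second otherwise. Both geometric sums are at most $C\sqrt B$. ■

In the Euclidean case, warm starts make the subproblems cheap. Let $\theta=2(p+1)/(3p+1)$. Then $\theta=1$ for $p=1$, and $\theta\le6/7$ for $p\ge2$.

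**Lemma 3.3.** *Let $q=2$, $0<\lambda\le\lambda_0$ and $r=r(\lambda)$. From a point within a known distance $D\ge r$ of $x(\lambda)$, an $\eta$-minimizer of $F_\lambda$ can be found with $C(r/\rho)^\theta(D/r)^{6/7}$ calls.*

**Proof:** We have $r/\rho\ge1/8$. For $p\ge2$, the bound in (c) is $C(1+(D/\rho)^\theta)$, which is enough.

For $p=1$ we have $r^2/\rho^2=M/\lambda$. By (b), a run of $\lceil4r/\rho\rceil$ calls gives an error of at most $\lambda D^2/8$. By strong convexity, this halves the bound on the distance. After $\lceil\log_2(D/r)\rceil$ runs the distance is at most $r$, and one more run gives an error below $\eta$. ■

**Theorem 3.1.** *Under (3.1) and (3.2), with $K\ge2$, the algorithm yields an $\varepsilon$-path and an $\varepsilon$-trajectory. The number of calls is at most*

*(i) $C\sqrt{K\log K}$, if $q=2$ and $p=1$;*

*(ii) $CK^{1/(p+1)}$, if $q=2$ and $p\ge2$;*

*(iii) $CK\sqrt{\log n}$, if $q\ne2$, $p=1$ and $K\le n\le e^K$.*

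**Proof:** Lemmas 3.1 and 3.2 show that Phases A and B terminate and are correct. For $\lambda\le\lambda_J$,
$$F_\lambda(y_{\lambda_J})\le v(\lambda_J)+\eta\le\min f+\lambda_JH+\eta\le v(\lambda)+2\eta .$$
So the output is an $\varepsilon$-path with finitely many continuous pieces.

At a jump, both end points are $\varepsilon$-minimizers for the same $\lambda$, and by convexity so is the segment between them. Inserting these segments gives a continuous curve from $0$ to $y(0)$. If $y$ is an $\varepsilon$-minimizer of some $F_\lambda$ and $h(x)\le h(y)$, then $f(y)\le f(x)+\varepsilon$. We may therefore take for $d(t)$ a point of the curve with $h=t$ when $t\le h(y(0))$, and $y(0)$ otherwise.

It remains to count the calls in Phase B. The enlargement of $I_j$ is $[\lambda_j/4,5\lambda_j/4]$, and these intervals form three families of disjoint intervals.

A) Let $q=2$. Put $r_j=r(\lambda_j)=2^{j/2}\rho/8$ and $\Delta_j=u(\lambda_j/4)-u(5\lambda_j/4)$. Then
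$$r_J\le2R,\qquad J\le C\log K,\qquad\sum_j\Delta_j\le\tfrac32R^2,\qquad b(I_j)\le\Delta_j/r_j^2 .$$
For the initial points we use Lemma 3.3 with $D=2R$. At the midpoint $t$ of a split interval $I$ we use it with $D^2=2(a(I)+2\eta)/t$. This is valid by Lemma 3.2 and strong convexity, and $1\le D^2/r(t)^2\le14b(I)$. By (3.6), the total is at most
$$C\sum_{j=0}^J\Big(\frac{r_j}\rho\Big)^\theta\Big[\Big(\frac R{r_j}\Big)^{6/7}+\frac{\sqrt{\Delta_j}}{r_j}\Big].$$

The first terms are at most $C(R/\rho)(r_j/R)^{1/7}$, so their sum is at most $CR/\rho$. If $p=1$, the second terms add up to $\sum_j\sqrt{\Delta_j}/\rho\le CR\sqrt J/\rho$, by the Cauchy–Schwarz inequality. If $p\ge2$, they add up to at most $(R/\rho)\sum_j(\rho/r_j)^{1-\theta}\le CR/\rho$. Since $R/\rho=(7K)^{1/(p+1)}$, this proves (i) and (ii).

B) Let $q\ne2$. Here we dispense with warm starts and solve every subproblem from the origin by (b), with $C\sqrt K$ calls. For $\mu<\lambda$, the optimality of $x(\mu)$ gives
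$$f(x(\lambda))-f(x(\mu))\ge\mu\big(u(\mu)-u(\lambda)\big)\ge0 .$$
Thus $\eta\,b(I_j)$ is at most twice the increase of $f(x(\cdot))$ over the enlargement of $I_j$. The values $f(x(\lambda))$ lie between $\min f$ and $f(0)$, so $\sum_jb(I_j)\le3MR^2/\eta=21K$.

By (3.6), there are at most $C(J+\sqrt{JK})$ subproblems. Since $J\le C\log(nK)\le C\log n\le CK$, we obtain (iii). ■

## 4.- A family of hard functions.

In this section $p=1$, and we put $\gamma=2\varepsilon$ and $L=M/210$. We start from a known quadratic and place disjoint *cells* along its path. Each cell contains an independent minimization problem that cannot be seen from outside the cell.

The variables are $s\in\mathbb R^J$, where $J$ is now a free parameter, and one vector $x_c$ for each cell $c$. We allow positive weights in the penalty:
$$h=h_0(s)+\frac\omega q\sum_c\|x_c\|_q^q,\qquad h_0(s)=\frac1q\sum_j\omega_j|s_j|^q .$$
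For $\alpha>0$ and $0<\kappa_j\le L$, let
$$\psi(s)=\frac12\sum_j\kappa_j(s_j-\alpha)^2,\qquad\|s\|_\kappa^2=\frac1{2\gamma}\sum_j\kappa_js_j^2 .$$
Let $s(\lambda)$ be the minimizer of $\psi+\lambda h_0$. Its coordinates lie in $[0,\alpha]$.

There are finitely many cells. A cell is specified by a number $\lambda_c>0$ and an integer $m_c\ge1$. Put $s^c=s(\lambda_c)$ and $\delta_c=(\gamma m_c/L)^{1/2}$. We require:
$$\text{the points $s^c$ and $s(0)$ are at mutual distance at least $6$ in }\|\cdot\|_\kappa,\tag{4.1}$$
$$\lambda_c\,\omega\,m_c(2\delta_c)^q/q\le\gamma/4\quad\text{for every }c.\tag{4.2}$$
Let $S=\sum_cm_c$ and $\nu=2000S^4$.

We describe one cell, omitting the index $c$ where possible. The vector $x_c$ is an array with $m$ rows and $\nu$ columns, and $w=x_c/\delta_c$. Each row $i$ has a hidden column $\pi(i)$. With $\tau=1/(4m)$, define
$$\zeta_i(w)=2-\frac im-w_{i,\pi(i)},\qquad\varphi(w)=\max\Big\{\sum_i\beta_i\zeta_i(w)-\frac\tau2|\beta|^2:\ \beta\ge0,\ \sum_i\beta_i=1\Big\}.$$
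The function $\varphi$ is convex and $1$-Lipschitz. Its gradient is $4m$-Lipschitz, since the maximizing $\beta$ is the projection of $\zeta/\tau$ on the simplex. Also $\max_i\zeta_i-\tau/2\le\varphi\le\max_i\zeta_i$. If the maximizer has $\beta_i>0$, then $\zeta_i-\tau\beta_i\ge\zeta_k-\tau\beta_k$ for all $k$. Hence
$$\zeta_i<\zeta_k-\tau\ \text{ for some }k\quad\Longrightarrow\quad\beta_i=0.\tag{4.3}$$

Next, let
$$Q=\{w:\ 0\le w_{ik}\le2\text{ for all }i,k,\ \ |w|\le2\sqrt m\},\qquad W(w)=\operatorname{dist}(w,Q)^2 .$$
These do not depend on $\pi$. Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$. We define
$$P_c=\chi\big(2\varphi_c-W_c-\|s-s^c\|_\kappa^2\big),\qquad f=\psi+\gamma\sum_c(W_c+P_c).\tag{4.4}$$
The dimension is $J+2000S^5$. We shall also use
$$G_c=\|s-s^c\|^2_\kappa+W_c+P_c,\qquad U_c=\{\|s-s^c\|_\kappa<3,\ \operatorname{dist}(w,Q)<4\}.$$
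The open sets $U_c$ are disjoint by (4.1), and they do not depend on the hidden columns. On $U_c$ we have $|w|\le6\sqrt m$.

**Lemma 4.1.** *The closed support of $P_c$ is contained in $U_c$. The function $f$ is convex, its gradient is $M$-Lipschitz, and it is minimized at $(s(0),0)$.*

**Proof:** Let $D=\operatorname{dist}(w,Q)$. Since $\varphi\le2$ on $Q$, we have $\varphi\le2+D$ everywhere. If the argument of $\chi$ in (4.4) is nonnegative, it follows that
$$\|s-s^c\|^2_\kappa+(D-1)^2\le5 .$$
This closed set lies in $U_c$. Since $f\ge0$ and $f(s(0),0)=0$, the last statement also follows.

The function $(t_1,t_2)\mapsto t_1+\chi(t_2-t_1)$ is convex and nondecreasing in each variable. Substituting the convex functions $\|s-s^c\|^2_\kappa+W_c$ and $2\varphi_c$ shows that $G_c$ is convex. Near any point at most one $P_c$ is nonzero, and $\psi-\gamma\|s-s^c\|^2_\kappa$ is affine. So $f$ is locally a sum of convex functions, and therefore convex.

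The gradient of $f$ is locally Lipschitz. Restrict $f$ to a line, denote derivatives along it by dots, and let $t$ be the argument of $\chi$ in $P_c$. On $U_c$ we have, almost everywhere on the line,
$$|\dot t|\le6\|\dot s\|_\kappa+10|\dot w|,\qquad\ddot t\le8m|\dot w|^2 .$$
Therefore $\ddot P_c\le72\|\dot s\|_\kappa^2+(200+8m)|\dot w|^2$. Adding $\ddot\psi=2\gamma\|\dot s\|^2_\kappa$ and the terms $\ddot W_c\le2|\dot w_c|^2$, we find
$$\ddot f\le74\gamma\|\dot s\|_\kappa^2+210\gamma\sum_cm_c|\dot w_c|^2\le210L\Big(|\dot s|^2+\sum_c|\dot x_c|^2\Big).$$
For a convex function this implies that the gradient is $M$-Lipschitz. ■

We call an entry of $w$ *large* if its absolute value is at least $\tau$. An array with $|w|\le6\sqrt m$ has at most $576m^3$ large entries.

**Lemma 4.2.** *At every $\varepsilon$-minimizer of $F_{\lambda_c}$, the array $w$ of the cell $c$ satisfies $|w|\le6\sqrt m$, and its entry $w_{m,\pi(m)}$ is large.*

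**Proof:** Let $v_0=\psi(s^c)+\lambda_ch_0(s^c)$. Let $w^*$ have the entry $2$ at each hidden position and $0$ elsewhere. Then $w^*\in Q$ and $\varphi(w^*)<0$. Take $s=s^c$ and $x_c=\delta_cw^*$, and let the other arrays be zero. All the terms $W$ and $P$ vanish at this point, so (4.2) gives $v(\lambda_c)\le v_0+\gamma/4$.

On the other hand, $\psi+\lambda_ch_0\ge v_0+\gamma\|s-s^c\|^2_\kappa$, because $s^c$ is its minimizer and $h_0$ is convex. Hence $F_{\lambda_c}\ge v_0+\gamma G_c$ everywhere.

An $\varepsilon$-minimizer therefore has $G_c\le3/4$. Since $G_c\ge W_c$, this bounds $|w|$. Since $G_c\ge2\varphi-1/2$, it also gives
$$1-w_{m,\pi(m)}-\tau/2\le\varphi\le5/8 .$$
Thus $w_{m,\pi(m)}\ge1/4\ge\tau$. ■

**Lemma 4.3.** *Let all the hidden columns be independent and uniformly distributed. An algorithm that makes fewer than $S$ calls returns an $\varepsilon$-path with probability less than $1/3$. The same holds for $\varepsilon$-trajectories.*

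**Proof:** We fix the random choices of the algorithm and run it against a simulated oracle. The simulation keeps, for each cell, the number $k_c$ of disclosed columns, which is initially zero.

A call outside all the sets $U_c$ is answered correctly, which requires no hidden column. For a call in $U_c$, we increase $k_c$ by one, unless it already equals $m_c$, and disclose $\pi_c(k_c)$. We then answer as if $\varphi_c$ were built from $\zeta_1,\dots,\zeta_{k_c}$ only. Given the history of the simulation, the undisclosed columns remain independent and uniform.

A call in $U_c$ is *lucky* if a hidden position of that cell, not disclosed before the call, carries a large entry. The conditional probability of this is at most $576S^3/\nu$.

Suppose that a call is not lucky and discloses column $k$. For $i>k$,
$$\zeta_i<2-\frac{k+1}m+\tau=2-\frac km-3\tau<\zeta_k-2\tau .$$
By (4.3), $\varphi_c$ agrees with its truncation near the point of the call, so the simulated answer is correct. It is also correct if the cell was already fully disclosed. Without lucky calls, then, the simulated and true runs coincide.

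After fewer than $S$ calls, some cell has $k_c<m_c$. Take the first such cell. The simulated output $y(\lambda_c)$ is determined by the history, while $\pi_c(m_c)$ is still uniform. So this output satisfies the conclusion of Lemma 4.2 with probability at most $576S^3/\nu$. The probability of success is thus at most $576S^4/\nu<1/3$.

Finally, the functions of the family differ only by permutations of coordinates that preserve $h$. Hence there is a number $t_c$, independent of the hidden columns, such that $F_{\lambda_c}$ has a minimizer with $h=t_c$. By (2.1), the argument applies to $d(t_c)$ in place of $y(\lambda_c)$. ■

## 5.- Optimality of the algorithm.

We now show that none of the orders in Theorem 3.1 can be improved.

**Theorem 5.1.** *Let $K$ exceed a constant depending on $p$ and $q$. Consider a deterministic or randomized algorithm that makes at most $T$ calls. Suppose that, for each $f$ on $\mathbb R^n$ satisfying (3.1) and (3.2), it returns an $\varepsilon$-path with probability at least $2/3$. Then*

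*(i) $T\ge c\sqrt{K\log K}$, if $q=2$, $p=1$ and $n\ge K^3$;*

*(ii) $T\ge cK^{1/(p+1)}$, if $q=2$, $p\ge2$ and $n\ge2$;*

*(iii) $T\ge cK\sqrt{\log n}$, if $q\ne2$, $p=1$ and $K^C\le n\le e^K$.*

*The same bounds hold for $\varepsilon$-trajectories.*

**Proof:** Coordinates on which $f$ does not depend can be added freely, since setting them to zero does not increase $h$. So it suffices to construct examples in dimension at most $n$.

For (i) and (iii) we place the cells as follows. The *window* $j$ is the set of $\lambda$ for which $s_j(\lambda)\in[\alpha/3,\alpha/2]$. Put $\ell_j=(72\gamma/\kappa_j)^{1/2}$. We shall arrange that
$$\ell_j\le\alpha/6\quad\text{for all }j,\tag{5.1}$$
$$\text{any two distinct indices can be named $j,k$ so that $s_j(\lambda)\ge2\alpha/3$ on window $k$.}\tag{5.2}$$
In window $j$ we choose $N_j=1+\lfloor\alpha/(6\ell_j)\rfloor$ values $\lambda_c$, at which the values of $s_j$ are spaced by $\ell_j$. Conditions (5.1) and (5.2) then imply (4.1), and $N_j$ is of order $\alpha/\ell_j$. We write $\ell=(72\gamma/L)^{1/2}$, which is a constant multiple of $R/\sqrt K$.

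A) *Proof of (i).* Let all the weights be $1$, and take
$$J=\lfloor\tfrac14\log_2K\rfloor,\qquad\alpha=R/\sqrt J,\qquad\kappa_j=4^{-j-2}L\quad(1\le j\le J).$$
Give the cells of window $j$ the size $m_c=2^j$.

Here $s_j(\lambda)=\alpha\kappa_j/(\kappa_j+\lambda)$, so window $j$ is $[\kappa_j,2\kappa_j]$, and (5.2) holds with $j<k$. Since $\ell_j=2^{j+2}\ell\le CRK^{-1/4}$, condition (5.1) holds for large $K$. The left side of (4.2) is $2\lambda_c\gamma m_c^2/L\le\gamma/4$. The minimizer $(s(0),0)$ has norm $R$, so (3.2) holds.

Each window contributes to $S$ a quantity $2^jN_j$ of order $\alpha/\ell$. Hence $S$ is of order $\sqrt{JK}$, and the dimension is at most $K^3$ for large $K$. Lemma 4.3 gives $T\ge S$.

B) *Proof of (iii).* We first use a weighted penalty. Assume that $\omega_j\ge K^{2+q}\omega$ for all $j$, and that any two of the $\omega_j$ differ by a factor of at least $2^q$. Take
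$$J=\lfloor c_1\log n\rfloor,\qquad\alpha=\frac R{2\sqrt J},\qquad\kappa_j=L,\qquad m_c=m=\Big\lfloor\frac R{24}\sqrt{L/\gamma}\Big\rfloor,$$
where $c_1\in(0,1)$ is a small constant. Since $\log n\le K$, condition (5.1) holds if $c_1$ is small enough. The common value $\delta$ of the $\delta_c$ satisfies $\delta\sqrt m\le R/24$.

For $0<t<\alpha$, we have $s_j(\lambda)=t$ exactly when $\lambda\omega_j=\Lambda(t):=L(\alpha-t)t^{1-q}$. The function $\Lambda$ is decreasing, and $\Lambda(\alpha/3)=2^q\Lambda(2\alpha/3)$. This gives (5.2), with $\omega_j<\omega_k$.

In window $j$ we have $\lambda_c\omega_j\le3^qL\alpha^{2-q}$. The left side of (4.2), divided by $\gamma$, is therefore at most
$$\frac\omega{\omega_j}\cdot\frac{L\alpha^2}\gamma\cdot m\Big(\frac{6\delta}\alpha\Big)^q\le K^{-2-q}\cdot K\cdot K^{1/2}\cdot K^{q/2}\le\frac14 .$$

To check (3.2), consider a minimizer of $F_\lambda$ with $\lambda>0$. If it lies outside $U_c$, then $P_c$ vanishes near it. So $x_c$ is a local minimizer of the sum of $\gamma W_c$ and its penalty, which is convex and minimized only at $0$. Thus $x_c=0$. If the minimizer lies in no $U_c$, the same reasoning gives $s=s(\lambda)$, and its norm is at most $R/2$. If it lies in $U_c$, its norm is at most
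$$|s^c|+\ell/2+6\delta\sqrt m\le R .$$
Lemma 4.1 covers $\lambda=0$.

The number of cells is of order $\sqrt{JK}$, and $m$ is of order $\sqrt K$. So $S$ is of order $K\sqrt{\log n}$.

It remains to remove the weights. Replace a coordinate $t$ by $D$ coordinates equal to $t/\sqrt D$. This preserves the Euclidean norm and gives that coordinate the weight $D^{1-q/2}$. Doing so for every coordinate defines a linear isometry $E$, and we consider the function $f(E^Tx)$.

By Jensen's inequality, the unweighted penalty of $x$ is at least the weighted penalty of $E^Tx$, with equality on the range of $E$. Hence (3.1) and (3.2) are preserved. Moreover, $E^T$ carries $\varepsilon$-paths and $\varepsilon$-trajectories to those of the weighted problem, and each call is simulated by one call to $f$.

Let $q_0=|1-q/2|$, which is positive. Fix an integer $B$ with $B^{q_0}\ge2^q$, and let $D_0=\lceil K^{(2+q)/q_0}\rceil$.

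- If $q<2$, use $D_0B^j$ copies of $s_j$ and one copy of each other coordinate.
- If $q>2$, use $B^j$ copies of $s_j$ and $D_0B^J$ copies of each other coordinate.

In both cases the weights are as assumed. The dimension is at most $D_0B^J(J+2000S^5)\le K^{C_1}B^J$, for a constant $C_1$. This is at most $n$ if $n\ge K^{2C_1}$ and $c_1$ is so small that $B^J\le\sqrt n$. Lemma 4.3 now gives (iii).

C) *Proof of (ii).* Here the classical device of hiding signs in disjoint bumps is enough. Fix a smooth function $g$ with compact support in the open unit disk of $\mathbb R^2$. We choose it odd in the second variable, with $\|\nabla^2g\|\le1$ and $g_0=|\nabla g(0)|>0$. Define $\kappa,\delta>0$ by
$$\kappa\,\delta^{1-p}\sup\|D^{p+1}g\|=M,\qquad\kappa\delta^2g_0^2=12\varepsilon .$$
Then $N=\lfloor R/(8\delta)\rfloor$ is of order $K^{1/(p+1)}$. For $1\le i\le N$, let $z_i=(R/2+2i\delta,0)$, and let $\xi_i$ be independent uniform signs. Put
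$$f(x)=\frac\kappa2|x-(R,0)|^2+\kappa\delta^2\sum_i\xi_i\,g\Big(\frac{x-z_i}\delta\Big).$$
The bumps lie in disjoint disks. So $f$ satisfies (3.1), and it is minimized at $(R,0)$.

Fix $i$ and take $\lambda=\kappa(R/|z_i|-1)\in(0,\kappa]$. The Hessian of $F_\lambda$ is at most $3\kappa I$, and $|\nabla F_\lambda(z_i)|=\kappa\delta g_0$. Hence $v(\lambda)\le F_\lambda(z_i)-2\varepsilon$.

If the $i$-th bump is removed from $F_\lambda$, the remaining function is convex and has its minimum value $F_\lambda(z_i)$ at $z_i$. Every $\varepsilon$-minimizer $y$ therefore satisfies $\xi_i\,g((y-z_i)/\delta)<0$. It lies in the $i$-th disk and determines $\xi_i$.

On that disk, changing $\xi_i$ amounts to a reflection in the first axis, and the other signs have no effect. So $h(x(\lambda))$ does not depend on the signs. By (2.1), an $\varepsilon$-trajectory also determines $\xi_i$.

With fewer than $N$ calls, some disk is not visited, and its sign is uniform given the answers. The probability of success is then at most $1/2$. ■

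## 6.- A path of second order points.

We now drop convexity, and take $q=2$ and $p\ge2$. In place of minimizers we ask, as in [1], for second order necessary conditions, and we ask for them at every $\lambda$. The estimates for one step are those of regularized Taylor methods [17], [7]. The additional observation is that the decreases obtained at different values of $\lambda$ can be added.

**Theorem 6.1.** *Let $p\ge2$, let $D^pf$ be $M$-Lipschitz, and let $f(0)-\inf f\le\Delta$. With at most*
$$1+C\Delta M^{1/p}\varepsilon^{-(p+1)/p}$$
*calls, a deterministic algorithm returns a map $y$, not necessarily continuous, such that for every $\lambda\ge0$*
$$|\nabla F_\lambda(y(\lambda))|\le\varepsilon,\qquad\nabla^2F_\lambda(y(\lambda))\succeq-M^{1/p}\varepsilon^{(p-1)/p}I.\tag{6.1}$$

**Proof:** Put $\delta=(\varepsilon/M)^{1/p}/3$. The model (2.2) is coercive. Let $y$ be a global minimizer of $\hat f_z+\lambda h$. Its optimality conditions and Taylor's theorem give
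$$|\nabla F_\lambda(y)|\le2M|y-z|^p,\qquad\nabla^2F_\lambda(y)\succeq-\frac{p+1}{(p-1)!}M|y-z|^{p-1}I .$$
So $y$ satisfies (6.1) if $|y-z|\le\delta$. Comparing the values of $\hat f_z+\lambda h$ at $y$ and at $z$, we also get
$$F_\lambda(y)\le F_\lambda(z)-\frac{(p-1)M}{(p+1)!}|y-z|^{p+1}.\tag{6.2}$$

Start with $z=0$ and $\mu=\infty$. Make a call at $z$. Let $A$ be the set of finite $\lambda\in[0,\mu]$ for which some global minimizer of $\hat f_z+\lambda h$ is at distance at least $\delta$ from $z$. This set is closed, by coercivity. It is also bounded, even at the first step, since there the minimizers tend to $0$ as $\lambda\to\infty$.

If $A$ is empty, output a minimizer for each remaining $\lambda$ and stop. Otherwise let $\mu'=\max A$, and output a minimizer for each finite $\lambda\in(\mu',\mu]$. Choose a minimizer $z'$ for $\mu'$ with $|z'-z|\ge\delta$, and repeat with $(z',\mu')$.

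Every output satisfies (6.1). Since $\mu'\le\mu$, inequality (6.2) gives
$$F_{\mu'}(z')\le F_{\mu'}(z)-cM\delta^{p+1}\le F_\mu(z)-cM\delta^{p+1},$$
where $F_\infty(0)$ stands for $f(0)$. All these values are at least $\inf f$. So the center moves at most $C\Delta/(M\delta^{p+1})$ times, which is the stated bound. ■

Carmon, Duchi, Hinder and Sidford [6] proved that, for this class of functions in sufficiently high dimension, even a randomized algorithm needs order $\Delta M^{1/p}\varepsilon^{-(p+1)/p}$ calls to find one point with $|\nabla f|\le\varepsilon$. The point $y(0)$ is such a point. The order in Theorem 6.1 is therefore optimal, and it is the same for the whole path as for its end point.
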